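\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lg}{L_{\tilde g}}

\begin{document}

\title{A Short Convergence Proof for\\ Fusion Penalized Federated Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits Fusion Penalized Federated Clustering (FPFC), the clustered federated learning method of Yu, Liu, Wang and Sun. We give a short, self-contained proof of its convergence theorem for nonconvex losses. The original analysis treats local training as an inexact minimization and propagates the resulting error. We instead measure the progress of a device by its gradient at the start of the round. No error term arises, and local minimizers, strong convexity of the local problems and bounds on the movement of the models all drop out. The proof works for any number of local steps and needs no relation between the augmented Lagrangian parameter and the curvature of the losses. In the original setting it recovers two of the three bounds exactly and improves the other by a factor of at least three. Two examples show where the printed constants need correction.
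\end{abstract}

\section{Introduction}
In federated learning (FL), devices train models together while their data stay local. When the devices fall into groups with different distributions, it is natural to fit one model per group. The groups are usually unknown, so clustered FL has to learn them along with the models.

Yu, Liu, Wang and Sun \cite{Yu} do this by placing a nonconvex penalty on the difference between every two local models. Their algorithm, FPFC, is a variant of the alternating direction method of multipliers (ADMM) in which a random set of devices takes a few gradient steps in each round. Their main result \cite[Theorem~2]{Yu} bounds the three Karush--Kuhn--Tucker (KKT) residuals of the iterates. Its proof first uses strong convexity to show that local training ends near the exact minimizer of a subproblem. It carries this error through a descent estimate for the distance moved by the models, and then converts that distance into a gradient bound, where the error enters again.

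Our starting point is that this route is a detour. A run of gradient descent lowers a smooth function by a multiple of its squared \emph{initial} gradient, whether or not it ends near a minimizer. In FPFC that initial gradient is already the first KKT residual, up to an average of constraint violations. It is also fixed before the devices are sampled, so taking expectations is immediate. The contributions are the following.

\begin{itemize}
\item We derive the convergence theorem from two lemmas of a few lines each, one telescoping sum and a scalar thresholding computation. Nothing is imported from \cite{Yu} or from the convergence theory of ADMM.

\item The shorter proof uses fewer hypotheses. One local step is enough, the local problems may be nonconvex, and the parameter $\rho$ need not exceed the smoothness constant of the losses.

\item We cover both the server that refreshes all pairs, which is the one analyzed in \cite{Yu}, and the cheaper server in their pseudocode, which skips pairs of inactive devices.

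\item We recover the original bounds with equal or smaller constants, apart from two necessary corrections. The printed constant $C_1$ has a denominator that can be negative, and $C_2$ needs a sampling factor for the cheaper server.
\end{itemize}

Section~2 reviews earlier work. Sections~3 and~4 describe the objective and the algorithm. Section~5 states the results, and Section~6 concludes. The proofs are in Appendix~A and the two examples in Appendix~B.

\section{Related work}
Two lines of research are relevant: the analysis of nonconvex ADMM, and clustering by fusion penalties.

\subsection{Nonconvex and federated ADMM}
Hong et al.\ \cite{Hong} and Li and Pong \cite{LiPong} used the augmented Lagrangian as a potential for nonconvex ADMM, controlling the multiplier through the gradient of the smooth block. Themelis and Patrinos \cite{TP} obtained tight results by viewing this potential as a majorization of the objective. We use both ideas. In particular, our Lemma~\ref{lem:server} is the computation of \cite[Lemmas~2.1 and~2.2]{Hong}, also used in \cite[Lemma~2]{Yu}, written for a single pair.

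Federated splitting methods usually handle local training through an accuracy requirement. Examples are FedDR \cite{FedDR}, whose sampling model and relative error condition are adopted in \cite{Yu}, the inexact ADMM of Zhou and Li \cite{ZhouLi}, and the recent method of Dai et al.\ \cite{Dai}. Other algorithms are known to work without one: linearized ADMM \cite{Liu} takes a single linearized step, and Ren et al.\ \cite{Ren} allow a fixed number of sufficiently small local steps in consensus problems. Measuring progress by a block gradient evaluated before sampling is the standard argument for random coordinate descent \cite{Nesterov}. Separable upper bounds for simultaneous block updates are developed in \cite{RT}.

\subsection{Clustering by fusion penalties}
Hallac et al.\ \cite{Hallac} solved convex fusion problems on graphs by ADMM, and Ma and Huang \cite{MaHuang} used concave fusion penalties to find subgroups. Armacki et al.\ \cite{Armacki} applied convex clustering to personalized FL. FPFC combines a concave penalty with nonconvex losses, local gradient steps and partial participation. We know of no proof of its convergence theorem other than that of \cite{Yu}. What is new here is the use of the coordinate descent argument, extended to several steps by Lemma~\ref{lem:local}, in place of the whole inexactness analysis.

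\medskip
\noindent\textbf{Notations.} We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean, arrays of vectors are stacked, and $\sum_{i,j}$ runs over $[m]^2$. A function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. Integration along a segment then gives
\begin{equation}\label{eq:taylor}
|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le \tfrac L2\|y-x\|^2 .
\end{equation}

\section{The nonconvex pairwise fusion objective}
Device $i\in[m]$ has a model $\omega_i\in\R^d$ and a loss $f_i$. The objective is
\[
F(\omega)=\sum_{i} f_i(\omega_i)+\frac1{2m}\sum_{i,j} g(\|\omega_i-\omega_j\|).
\]
Here $g$ is the SCAD penalty of Fan and Li \cite{FanLi}, with parameters $\lambda>0$ and $a>2$:
\[
g(0)=0,\qquad g'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\}\quad(t\ge0).
\]

\noindent\textbf{The smoothed penalty.} For $0<\xi<\lambda$, the algorithm replaces $g$ by
\[
\tilde g(t)=g(t)+\frac{\lambda}{2\xi}(\xi-t)_+^2 .
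\]
This is the smoothing of \cite{Yu}: it equals $\lambda t^2/(2\xi)+\xi\lambda/2$ on $[0,\xi]$ and $g$ beyond. Put $\phi(x)=\tilde g(\|x\|)$ for $x\in\R^d$.

\begin{proposition}\label{prop:smooth}
The function $\phi$ is $\Lg$-smooth, where $\Lg=\max\{\lambda/\xi,\,1/(a-1)\}$.
\end{proposition}

\section{The FPFC algorithm}
The server stores a copy $\theta_{ij}$ of $\omega_i-\omega_j$ and a multiplier $v_{ij}$. Fix $\rho>\Lg$, a stepsize $\alpha>0$ and integers $T_i\ge1$. The iteration starts from $\omega_1^0=\dots=\omega_m^0$ and $\theta^0=v^0=0$. Round $k=0,1,\dots$ has three steps.

\begin{enumerate}
\item \textbf{[Sampling]} The server draws $\cA_k\subseteq[m]$. For every $i\in[m]$ define
\[
\zeta_i^k=\frac1m\sum_{j}\Big(\omega_j^k+\theta_{ij}^k-\frac{v_{ij}^k}{\rho}\Big),
\qquad h_i^k(x)=f_i(x)+\frac\rho2\|x-\zeta_i^k\|^2 .
\]

\item \textbf{[Devices]} Each $i\in\cA_k$ obtains $\omega_i^{k+1}$ from $\omega_i^k$ by $T_i$ steps of $x\mapsto x-\alpha\nabla h_i^k(x)$. The other models are unchanged.

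\item \textbf{[Server]} For each pair $(i,j)$ in a set $\cE_k\subseteq[m]^2$,
\begin{align}
\theta_{ij}^{k+1}&=\arg\min_x\ \phi(x)+\frac\rho2\Big\|\omega_i^{k+1}-\omega_j^{k+1}+\frac{v_{ij}^k}{\rho}-x\Big\|^2,\label{eq:theta}\\
v_{ij}^{k+1}&=v_{ij}^k+\rho\,(\omega_i^{k+1}-\omega_j^{k+1}-\theta_{ij}^{k+1}).\label{eq:v}
\end{align}
The other pairs are unchanged.
\end{enumerate}
The minimizer in \eqref{eq:theta} is unique because $\rho>\Lg$. The thresholding formula in \cite[Algorithm~1]{Yu} is its closed form. We write $z^k=(\omega^k,\theta^k,v^k)$.

\begin{remark}(\textbf{Which pairs are refreshed})
Two rules occur in \cite{Yu}. The convergence theorem is proved there under the \emph{full rule} $\cE_k=[m]^2$, which is declared at the start of their Appendix~C. Their complete pseudocode, Algorithm~2, uses the \emph{partial rule}, in which $\cE_k$ consists of the pairs with at least one endpoint in $\cA_k$. We treat both at once.
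\end{remark}

\section{Theoretical guarantees}
We work under the three standing assumptions of \cite{Yu}.

\begin{assumption}[Smoothness]\label{as:1}
Every $f_i$ is $L_f$-smooth.
\end{assumption}
\begin{assumption}[Lower bound]\label{as:2}
$F^*=\inf F>-\infty$.
\end{assumption}
\begin{assumption}[Sampling]\label{as:3}
The sets $\cA_k$ are i.i.d., and $\hat p=\min_i P(i\in\cA_k)>0$.
\end{assumption}

Set $q=1$ under the full rule and $q=\hat p$ under the partial rule. Each pair then lies in $\cE_k$ with probability at least $q$.

Stationarity refers to the Lagrangian of the unsmoothed problem,
\[
\cL_0(\omega,\theta,v)=\sum_i f_i(\omega_i)+\frac1{2m}\sum_{i,j}\big[g(\|\theta_{ij}\|)+\langle v_{ij},\omega_i-\omega_j-\theta_{ij}\rangle\big].
\]
In the nonsmooth variable $\theta$ it is measured by the proximal residual $\cG=(\cG_{ij})$, where
\begin{equation}\label{eq:G}
\cG_{ij}(\omega,\theta,v)=\theta_{ij}-\arg\min_x\Big\{\tau g(\|x\|)+\frac12\|x-\theta_{ij}-\tau v_{ij}\|^2\Big\}.
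\end{equation}
The definition $\cG=\theta-\operatorname{prox}_{\cL_0}(\theta)$ in \cite{Yu} corresponds to $\tau=1/(2m)$, and the computation in their proof to $\tau=1$. We allow any $\tau\in(0,1]$.

\begin{definition}
A random triple $z=(\omega,\theta,v)$ is \emph{$\varepsilon$-stationary} if each of $\E\|\nabla_\omega\cL_0(z)\|^2$, $\E\|\cG(z)\|^2$ and $\E\sum_{i,j}\|\omega_i-\omega_j-\theta_{ij}\|^2$ is at most $\varepsilon^2$.
\end{definition}

Let $T=\min_iT_i$ and $L_h=L_f+\rho$, so that every $h_i^k$ is $L_h$-smooth. Put
\[
\gamma=\frac{1-(1-\alpha L_h)^{2T}}{2L_h},\qquad
D=\rho^2-\Lg\rho-2\Lg^2,\qquad
\Delta=F(\omega^0)-F^*+\frac{m\xi\lambda}4 .
\]
Note that $D=(\rho-2\Lg)(\rho+\Lg)$. The first lemma is all that we need about local training.

\begin{lemma}[Progress of a device]\label{lem:local}
Let $h$ be $L_h$-smooth and $0<\alpha\le1/L_h$. If $x^+$ is obtained from $x$ by at least $T$ gradient steps of size $\alpha$, then
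\[
h(x)-h(x^+)\ge\gamma\|\nabla h(x)\|^2 .
\]
\end{lemma}

The second lemma concerns the quadratic model of $\phi$ anchored at $\theta$,
\[
Q(u,\theta)=\phi(\theta)+\langle\nabla\phi(\theta),u-\theta\rangle+\frac\rho2\|u-\theta\|^2 .
\]
The server lowers this model by moving the anchor.

\begin{lemma}[Progress of a pair]\label{lem:server}
Let $\rho>2\Lg$ and $\nabla\phi(\theta^+)=\nabla\phi(\theta)+\rho(u-\theta^+)$. Then
\[
Q(u,\theta)-Q(u,\theta^+)\ge\kappa\|u-\theta^+\|^2,\qquad \kappa=\frac{\rho D}{2\Lg^2}>0 .
\]
\end{lemma}

Adding the two kinds of progress gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $\rho>2\Lg$ and $0<\alpha\le1/L_h$. For every $K\ge1$,
\begin{align}
\frac1K\sum_{k=1}^K\E\|\nabla_\omega\cL_0(z^k)\|^2&\le\frac{B_1\Delta}K,\label{eq:a}\\
\|\cG(z^k)\|^2&\le\frac{m^2\lambda^2\xi^2}{(\lambda+\xi)^2}\quad\text{for all }k,\label{eq:b}\\
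\frac1K\sum_{k=1}^K\E\|\nabla_v\cL_0(z^k)\|^2&\le\frac{B_2\Delta}K,\label{eq:c}
\end{align}
where
\[
B_1=\frac1{\hat p\gamma}+\frac{4\rho\Lg^2}{qD},\qquad B_2=\frac{\Lg^2}{qm\rho D}.
\]
\end{theorem}

We now compare this with \cite[Theorem~2]{Yu}. That theorem assumes also that $\nabla^2f_i\succeq-L_-I$ for some $L_->0$, with $\mu=\rho-L_->0$, and that
\begin{equation}\label{eq:old}
0<\alpha\le\frac1{L_h+\mu},\qquad c^{T/2}<\frac12,\qquad
\rho>\max\Big\{\frac{L_f}{1-2c^{T/2}},\,2\Lg\Big\},
\end{equation}
where $c=1-2\alpha\mu L_h/(L_h+\mu)$. It asserts \eqref{eq:a}--\eqref{eq:c}, the second in expectation, with $B_1$ and $B_2$ replaced by
\[
C_1=\frac1{\hat p}\Big[\frac{6(\eta^2L_h^2+\rho^2)}{\rho-L_f-2\eta L_h}+\frac{12\rho^3}{D}\Big],
\qquad C_2=\frac{\Lg^2}{m\rho D},
\qquad\text{where }\eta=\frac1{c^{-T/2}-1}.
\]

\begin{corollary}[The original theorem]\label{cor:old}
Under Assumptions \ref{as:1}--\ref{as:3} and \eqref{eq:old}, the bounds \eqref{eq:a}--\eqref{eq:c} hold with
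\[
B_1\le\frac{4\rho^3}{\hat pD},\qquad B_2=\frac{C_2}{q}.
\]
In particular, $B_1<C_1/3$ whenever $\rho-L_f-2\eta L_h>0$, and $B_2=C_2$ under the full rule.
\end{corollary}

\begin{remark}(\textbf{The two qualifications})
Both conditions in the last sentence are used in the proof in \cite{Yu}, and neither can simply be deleted. Condition \eqref{eq:old} does not make $\rho-L_f-2\eta L_h$ positive, and it even permits $C_1<0$. Our constant is valid on the whole range \eqref{eq:old}. Under the partial rule, the constant in \eqref{eq:c} must grow like $1/\hat p$. Appendix~B proves both statements.
\end{remark}

\begin{remark}(\textbf{Communication complexity})
Suppose $m\lambda\xi\le\varepsilon(\lambda+\xi)$. Since $\nabla_{v_{ij}}\cL_0=(\omega_i-\omega_j-\theta_{ij})/(2m)$, an iterate drawn uniformly from $z^1,\dots,z^K$ is $\varepsilon$-stationary once
\[
K\ge\max\{B_1,4m^2B_2\}\,\Delta\,\varepsilon^{-2}.
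\]
This is the $\mathcal O(\varepsilon^{-2})$ count of \cite{Yu}. In both papers the implied constant depends on the hyperparameters and is at least of order $\rho>2\lambda/\xi$, so it grows if $\xi$ is decreased with $\varepsilon$.
\end{remark}

\begin{remark}(\textbf{Comparison of the proofs})
The potential, its lower bound and the server estimate are the same as in \cite{Yu}, and our proof of \eqref{eq:b} is a scalar form of their calculation. Lemma~\ref{lem:local} and one expansion of a square replace their inexactness theorem, the linear convergence result behind it, their descent lemma for $\omega$ with its two auxiliary sequences, and their estimate of the gradient by successive differences. The change also repairs a step. Their conditional expectation treats $\nabla_{\omega_i}\cL_0(z^{k+1})$ as independent of $\cA_k$, although $z^{k+1}$ depends on $\cA_k$. We apply sampling probabilities only to functions of $z^k$.
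\end{remark}

\section{Conclusion}
FPFC is a descent method for an upper bound on its objective. The devices lower this bound in proportion to their squared initial gradients, and the server lowers it in proportion to the squared constraint violations. Summing the decreases proves the convergence rate, with no reference to the accuracy of local training. As in the original theorem, the local steps use full gradients. The statistical result \cite[Theorem~3]{Yu} is a separate statement about local minimizers of $F$ in a linear model, and we have not addressed it.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main} and its corollary}

\subsection{Proof of Proposition \ref{prop:smooth}}
The derivative $\tilde g'(t)=\min\{\lambda t/\xi,g'(t)\}$ is continuous and $\phi$ is quadratic near the origin, so $\phi$ is $C^1$. It is $C^2$ off the spheres of radii $\xi$, $\lambda$ and $a\lambda$. There, at radius $t>0$, each eigenvalue of its Hessian is either $\tilde g''(t)\in\{\lambda/\xi,\,0,\,-1/(a-1)\}$ or $\tilde g'(t)/t\in[0,\lambda/\xi]$. A segment meets the three spheres in finitely many points, so integrating the Hessian along it proves the claim. \qed

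\subsection{Proof of Lemma \ref{lem:local}}
Let $x_0=x,x_1,\dots$ be the iterates and $\beta=1-\alpha L_h\in[0,1)$. Step $t$ changes the gradient by at most $\alpha L_h\|\nabla h(x_t)\|$, so $\|\nabla h(x_t)\|\ge\beta^t\|\nabla h(x)\|$. By \eqref{eq:taylor},
\[
h(x_t)-h(x_{t+1})\ge\Big(\alpha-\frac{\alpha^2L_h}2\Big)\|\nabla h(x_t)\|^2
\ge\frac{1-\beta^2}{2L_h}\,\beta^{2t}\,\|\nabla h(x)\|^2 .
\]
Sum over the steps, of which there are at least $T$. \qed

\subsection{Proof of Lemma \ref{lem:server}}
Put $b=\theta^+-\theta$ and $r=u-\theta^+$. Substituting $u-\theta=b+r$ and $\nabla\phi(\theta)=\nabla\phi(\theta^+)-\rho r$ gives
\[
Q(u,\theta)-Q(u,\theta^+)
=\big[\phi(\theta)-\phi(\theta^+)+\langle\nabla\phi(\theta^+),b\rangle\big]+\frac\rho2\|b\|^2-\rho\|r\|^2 .
\]
The bracket is at least $-\Lg\|b\|^2/2$ by \eqref{eq:taylor}. Also $\rho\|r\|=\|\nabla\phi(\theta^+)-\nabla\phi(\theta)\|\le\Lg\|b\|$. The difference is therefore at least $\big(\frac{\rho-\Lg}{2}\cdot\frac{\rho^2}{\Lg^2}-\rho\big)\|r\|^2=\kappa\|r\|^2$. \qed

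\subsection{Proof of Theorem \ref{thm:main}}
Define the constraint violations and the initial local gradients by
\[
r_{ij}^k=\omega_i^k-\omega_j^k-\theta_{ij}^k,\qquad s_i^k=\nabla h_i^k(\omega_i^k)\qquad(i,j\in[m]).
\]
Since $\phi$ is even and $\cE_k$ is symmetric, the arrays $\theta^k$, $v^k$ and $r^k$ are antisymmetric in $(i,j)$. Moreover,
\begin{equation}\label{eq:id}
v_{ij}^k=\nabla\phi(\theta_{ij}^k),\qquad
\rho(\omega_i^k-\zeta_i^k)=\frac1m\sum_j(v_{ij}^k+\rho r_{ij}^k).
\end{equation}
The first identity holds at $k=0$, and after each refresh it is the optimality condition of \eqref{eq:theta} combined with \eqref{eq:v}. The second is the definition of $\zeta_i^k$.

The potential is the augmented Lagrangian, written as
\[
V^k=\sum_if_i(\omega_i^k)+\frac1{2m}\sum_{i,j}Q(\omega_i^k-\omega_j^k,\theta_{ij}^k).
\]
By \eqref{eq:taylor}, $Q(u,\theta)\ge\phi(u)\ge g(\|u\|)$, so $V^k\ge F^*$. Since $Q(0,0)=\xi\lambda/2$, we have $V^0=F^*+\Delta$.

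\medskip\noindent\textbf{(a) One round.}
Let $e_i=\omega_i^{k+1}-\omega_i^k$. With $\theta^k$ held fixed, the device step changes the second term of the potential by
\begin{multline*}
\frac1{2m}\sum_{i,j}\Big[\langle v_{ij}^k+\rho r_{ij}^k,e_i-e_j\rangle+\frac\rho2\|e_i-e_j\|^2\Big]\\
=\sum_i\Big[\rho\langle\omega_i^k-\zeta_i^k,e_i\rangle+\frac\rho2\|e_i\|^2\Big]-\frac\rho{2m}\Big\|\sum_ie_i\Big\|^2,
\end{multline*}
by antisymmetry and \eqref{eq:id}. The $i$th bracket on the right is the change in $\frac\rho2\|\omega_i-\zeta_i^k\|^2$. Hence the device step lowers the potential by at least $\sum_i[h_i^k(\omega_i^k)-h_i^k(\omega_i^{k+1})]$. Apply Lemma~\ref{lem:local} to each active device. Then apply Lemma~\ref{lem:server} to each refreshed pair with $u=\omega_i^{k+1}-\omega_j^{k+1}$; its hypothesis holds by \eqref{eq:v} and \eqref{eq:id}. This gives
\begin{equation}\label{eq:round}
V^k-V^{k+1}\ge\gamma\sum_{i\in\cA_k}\|s_i^k\|^2+\frac\kappa{2m}\sum_{(i,j)\in\cE_k}\|r_{ij}^{k+1}\|^2 .
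\end{equation}

\medskip\noindent\textbf{(b) Summation.}
A pair outside $\cE_k$ has two inactive endpoints, so its violation does not change. The last sum in \eqref{eq:round} thus equals $\|r^{k+1}\|^2-\sum_{(i,j)\notin\cE_k}\|r_{ij}^k\|^2$. Since $s^k$ and $r^k$ are independent of $\cA_k$,
\[
\E[V^k-V^{k+1}]\ge\hat p\gamma\,\E\|s^k\|^2+\frac\kappa{2m}\Big(\E\|r^{k+1}\|^2-(1-q)\,\E\|r^k\|^2\Big).
\]
All expectations are finite, because each iterate takes finitely many values. Summing over $k=0,\dots,K$ and using $r^0=0$ yields
\begin{equation}\label{eq:sum}
\sum_{k=1}^K\E\Big[\hat p\gamma\|s^k\|^2+\frac{q\kappa}{2m}\|r^k\|^2\Big]\le\Delta .
\end{equation}
As $\nabla_v\cL_0(z^k)=r^k/(2m)$ and $1/(2mq\kappa)=B_2$, this proves \eqref{eq:c}. Next, by antisymmetry and \eqref{eq:id},
\[
\nabla_{\omega_i}\cL_0(z^k)=\nabla f_i(\omega_i^k)+\frac1m\sum_jv_{ij}^k=s_i^k-\frac\rho m\sum_jr_{ij}^k .
\]
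The triangle and Cauchy--Schwarz inequalities give
\[
\|\nabla_\omega\cL_0(z^k)\|^2\le\Big(\|s^k\|+\frac{\rho}{\sqrt m}\|r^k\|\Big)^2
\le\Big(\frac1{\hat p\gamma}+\frac{2\rho^2}{q\kappa}\Big)\Big(\hat p\gamma\|s^k\|^2+\frac{q\kappa}{2m}\|r^k\|^2\Big).
\]
The first factor is $B_1$, so \eqref{eq:sum} proves \eqref{eq:a}.

\medskip\noindent\textbf{(c) The proximal residual.}
Fix $k,i,j$ and let $t=\|\theta_{ij}^k\|$. If $t=0$, then $v_{ij}^k=0$ and $\cG_{ij}(z^k)=0$. Otherwise, by \eqref{eq:id}, $\theta_{ij}^k+\tau v_{ij}^k$ has the direction of $\theta_{ij}^k$ and length $t+\tau\tilde g'(t)$. The minimizer in \eqref{eq:G} lies on the same ray. At distance $y\ge0$ along this ray, the function being minimized has derivative
\[
y+\tau g'(y)-t-\tau\tilde g'(t),
\]
which is strictly increasing in $y$ because $\tau<a-1$. If $t\ge\xi$, it vanishes at $y=t$, so $\cG_{ij}(z^k)=0$. If $t<\xi$, it equals $y-t+\tau\lambda(1-t/\xi)$ on $[0,\lambda]$. The minimum is then at $y=(t-\tau\lambda(1-t/\xi))_+$, and
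\[
\|\cG_{ij}(z^k)\|=t-y\le\min\{t,\ \lambda(1-t/\xi)\}\le\frac{\lambda\xi}{\lambda+\xi}.
\]
Squaring and summing over the $m^2$ pairs proves \eqref{eq:b}. \qed

\subsection{Proof of Corollary \ref{cor:old}}
Condition \eqref{eq:old} implies $\rho>2\Lg$ and $\alpha\le1/L_h$, so Theorem~\ref{thm:main} applies. From $0<\mu\le L_h$ we get $0\le1-\alpha L_h\le c<1$. From $L_f<\rho(1-2c^{T/2})$ we get $L_h<2\rho(1-c^{T/2})$. Together with $q\ge\hat p$, these give
\[
\gamma\ge\frac{1-c^{T/2}}{2L_h}>\frac1{4\rho},
\qquad
B_1\le\frac{4\rho}{\hat p}\cdot\frac{D+\Lg^2}{D}\le\frac{4\rho^3}{\hat pD}.
\]
The last expression is one third of the second term of $C_1$. The identity $B_2=C_2/q$ holds by definition. \qed

\section{Two examples on the printed constants}
These examples are not used in the proof. Both take $d=1$, $\lambda=1$, $\xi=1/2$, $a=3$ and $L_f=L_-=1/2$, so that $\Lg=2$.

\medskip\noindent\textbf{The constant $C_1$ can be negative.}
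Let $f_i(x)=x^2/4$, $\rho=6$, $T_i=4$ and $\alpha=\frac{24}{143}(1-3^{-1/2})<\frac1{12}$. Then $L_h=13/2$, $\mu=11/2$ and $c^{T/2}=1/3$, so \eqref{eq:old} holds. However, $\eta=1/2$, $\rho-L_f-2\eta L_h=-1$ and $D=16$, which gives $\hat pC_1=-279.375+162<0$. Since $\Delta>0$, inequality \eqref{eq:a} with $C_1$ in place of $B_1$ is false here.

\medskip\noindent\textbf{The partial rule needs the factor $1/\hat p$.}
Let $m=3$, $f_1(x)=(x-1)^2/4$, $f_2(x)=f_3(x)=x^2/4$ and $\omega^0=0$. Fix any $\rho,\alpha,T_i$ satisfying \eqref{eq:old}. Let $\cA_k=[3]$ with probability $p$ and $\cA_k=\{3\}$ otherwise, so that $\hat p=p$.

All variables stay zero until the first round with $\cA_k=[3]$. That round moves $\omega_1$ to some $u\in(0,1)$, leaves $\omega_2=0$, and produces a violation $r_{12}=\bar r$ that does not depend on $p$. If $\bar r$ were zero, we would have $\theta_{12}=u$ and $v_{12}=0$, contradicting $v_{12}=\phi'(u)>0$. Under the partial rule this violation persists until the next round with $\cA_k=[3]$, which takes $1/p$ rounds on average. Therefore
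\[
\sum_{k\ge1}\E\|\nabla_v\cL_0(z^k)\|^2\ge\frac{\bar r^2}{36\,p}.
\]
Neither $C_2$ nor $\Delta$ depends on $p$. So \eqref{eq:c} with $C_2$ in place of $B_2$ fails for small $p$ and large $K$, and the order $1/\hat p$ of $B_2$ is optimal.

\end{document}
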